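# Sharp Sample Thresholds for Nonnegative Unbiased Multifidelity Estimation of Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multifidelity Monte Carlo estimates of a variance are unbiased for every pair of models, but they can be negative. This work asks how many high-fidelity samples are needed to make full use of $N$ low-fidelity samples when the estimate must be both unbiased and nonnegative. We consider scalar outputs and independent, nested samples. For every output distribution with a finite fourth moment and every sample size, we give a lower bound on the variance of all such estimators. When the two outputs are affinely related, the bound is met with two additional high-fidelity samples. The proof rests on an inequality for common neighborhoods in a graph. We also show when the classical ratio estimator can be reweighted to be exactly unbiased. For unbounded low-fidelity outputs with a bounded density and finite moments of all orders, the required sample size is asymptotic to the square of the largest standardized low-fidelity output. For jointly normal outputs with unit variance and correlation $\rho$, the least variance with $n\to\infty$ high-fidelity samples is
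$$(2+o(1))\Big(\frac{1-\rho^4}{n}+\frac{\rho^4}{N}\Big)+e^{-(1/2+o(1))n},$$
uniformly in $\rho$ and $N\ge n$.

## 1. Introduction

Variance estimates enter uncertainty quantification as standard deviations, as risk penalties, and as the denominators of Sobol' indices. Each of these uses needs a nonnegative number. When the model is expensive, multilevel and multifidelity methods reduce the sampling error by adding and subtracting sample variances of cheaper models [1, 16, 17]. The estimator of Qian, Peherstorfer, O'Malley, Vesselinov, and Willcox [17] does so without bias, whatever the models, but the subtraction can make it negative.

Existing remedies give up exact unbiasedness. Hoel, Law, and Tempone [9] round negative eigenvalues of a covariance estimate up to zero, and Maurais et al. [13, 14] combine estimates on the manifold of positive definite matrices. In survey sampling, the ratio estimator of a variance [10] is nonnegative but biased. The bias of ratio estimators of means is classically removed by changing the sampling design [12] or by adding a correction of either sign [7]. General obstructions to nonnegative unbiased estimation are studied in [11].

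Here we keep the design of [17], in which the high-fidelity model is run on the first $n$ of $N$ independent inputs, and ask what nonnegativity costs. The question is sharpest for a perfect surrogate, meaning one that is affinely related to the high-fidelity model. The estimator of [17] then reproduces the sample variance of all $N$ runs from $n=2$. A nonnegative estimator cannot do this, because it must remain unbiased for models that differ at inputs it has not examined. We prove the following.

- For a perfect surrogate, an explicit convex program determines the least attainable variance to within two high-fidelity samples. Its value is a lower bound for every surrogate (Theorem 3.3).
- For distinct low-fidelity outputs $x$, there is a computable integer $n^*(x)$ such that the ratio estimator can be reweighted to be exactly unbiased when $n\ge n^*(x)+3$, and cannot be when $n<n^*(x)$ (Theorem 3.5).
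- For unbounded outputs with a bounded density and all moments finite, $n^*(x)$ is asymptotic to the largest squared standardized output. Above that threshold the reweighted estimator agrees to first order with that of [17] (Theorem 3.7 and Corollary 3.9).
- For jointly normal outputs, we find the least variance at every correlation, with the sharp leading constant and the sharp exponent (Theorem 4.1).

The closest earlier idea is Border's theorem on auctions [2], which decides when one member of a sample can be selected so as to have a prescribed distribution. It settles the analogous question for weighted means. A variance requires selecting a *pair*, and the corresponding feasibility condition ranges over all graphs. Our main step, Lemma 3.2, reduces that condition to one on sets at the cost of two samples. The lower bound compares the estimate with the least target value consistent with the data, as Cohen [3] does in monotone sampling. The reweighting is a matrix scaling in the sense of Sinkhorn [18].

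Section 2 defines the estimators under study. Section 3 develops the bounds, the reweighted ratio estimator, and the consequences for sensitivity indices and sample allocation. Section 4 treats analytical examples, and section 5 concludes.

## 2. Setting

### 2.1. Multifidelity variance estimation

Let $z_1,\dots,z_N$ be independent realizations of the input. Write $Y_i=f^{(1)}(z_i)$ for the high-fidelity outputs and $X_i=f^{(2)}(z_i)$ for the low-fidelity outputs. We observe $X=(X_1,\dots,X_N)$ and $Y_1,\dots,Y_n$, where $2\le n\le N$. The target is $V=\operatorname{Var}Y_1$.

Let $[m]=\{1,\dots,m\}$. For an array $\psi$ indexed by pairs $e=\{i,j\}\subset[N]$, let $U_S(\psi)$ be the average of $\psi_e$ over $e\subset S$, and let $U=U_{[N]}$. Products of arrays are taken entrywise. For $y\in\mathbb R^N$ define
$$h_e(y)=\tfrac12(y_i-y_j)^2,\qquad v_S(y)=U_S(h(y)),\qquad Q_y(B)=\sum_{i\in B}(y_i-\bar y_B)^2 ,$$
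with $Q_y(\emptyset)=0$. Thus $v_S(y)=Q_y(S)/(|S|-1)$ is the sample variance on $S$. We put $v=v_{[N]}$. For two models, the estimator of [17, Proposition 3.1] is
$$\hat V_{\rm mf}=v_{[n]}(Y)+\alpha\big(v(X)-v_{[n]}(X)\big).\tag{1}$$

We use one standard moment bound. For $p\ge2$, a U-statistic $U_m$ of fixed order with a centered kernel $\psi$ on $m$ independent samples satisfies
$$\|U_m\|_p\le C m^{-1/2}\|\psi\|_p .\tag{2}$$
This follows from Hoeffding's representation [8] and the Marcinkiewicz–Zygmund inequality.

### 2.2. Valid and weighted estimators

**Definition 2.1.** *A Borel function $T(x_1,\dots,x_N;y_1,\dots,y_n)$ is a* valid *estimator if $T\ge0$ and $\mathbb ET=V$ for every joint law of $(X_1,Y_1)$ with $\mathbb EY_1^2<\infty$. For a given joint law, $\mathcal V_n$ is the infimum of $\operatorname{Var}T$ over valid estimators.*

No linearity or smoothness is assumed. Randomized estimators add nothing, since averaging over the randomization preserves validity and does not increase the variance.

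Let $A$ be a uniformly random $n$-subset of $[N]$. We write $\mathbb E_*$ and $\operatorname{Var}_*$ for averages over random indices with the data held fixed. Consider nonnegative weights $w(A,e;x)$, $e\subset A$, that are Borel in $x$, are equivariant under relabeling, and satisfy
$$\mathbb E_*\big[w(A,e;x)\mathbf 1\{e\subset A\}\big]=\binom N2^{-1}\quad\text{for every pair }e.\tag{3}$$
The *weighted estimator* $T=\sum_{e\subset[n]}w([n],e;X)h_e(Y)$ is valid, because exchangeability gives $\mathbb ET=\mathbb Ev(Y)=V$. Borrowing a term from [4], we call it *calibrated* at $x$ if $\sum_{e\subset A}w(A,e;x)h_e(x)=v(x)$ for every $A$.

## 3. Nonnegative multifidelity approach

### 3.1. Minimum variance

For $y\in\mathbb R^N$, let $\mathcal P_n(y)$ be the set of functions $t\ge0$ on the $n$-subsets of $[N]$ such that
$$\mathbb E_*t(A)=v(y),\qquad \mathbb E_*\big[t(A)\mathbf 1\{A\subset B\}\big]\le\frac{Q_y(B)}{N-1}\quad\text{for all }B\subset[N].\tag{4}$$
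Define
$$\Psi_n(y)=\min_{t\in\mathcal P_n(y)}\operatorname{Var}_*t(A).$$

The *profile* $t(A;x,y)$ of an estimator $T$ is its average over all relabelings of the pairs $(x_i,y_i)$ that move $A$ to the first $n$ positions. It depends on $y$ only through the entries in $A$.

**Proposition 3.1.** *The profile of a valid estimator lies in $\mathcal P_n(y)$ for all $x$ and $y$.*

*Proof.* We first use the completeness argument of [6]. The function $\mathbb E_*t(A;x,y)-v(y)$ is symmetric in the $N$ pairs and has mean zero under every finitely supported law. That mean is a homogeneous polynomial in the point masses, and its coefficients are positive multiples of the values of the function. Hence the function vanishes, which proves the equality in (4).

Given a nonempty $B$, obtain $y'$ from $y$ by replacing every entry outside $B$ by $\bar y_B$. This leaves $t(A)$ unchanged for $A\subset B$. By nonnegativity,
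$$\mathbb E_*\big[t(A;x,y)\mathbf 1\{A\subset B\}\big]\le\mathbb E_*t(A;x,y')=v(y')=\frac{Q_y(B)}{N-1}.\qquad∎$$

In particular $\mathcal P_n(y)$ is nonempty, since $v_{[n]}(Y)$ is valid. The converse to Proposition 3.1 needs the following inequality.

**Lemma 3.2.** *Let $H$ be a graph on $[N]$, and let $\mathcal N(i)$ consist of $i$ and its neighbors. If $I$ and $J$ are independent and uniform on $[N]$, then for every $x\in\mathbb R^N$,*
$$\mathbb E_*\,Q_x\big(\mathcal N(I)\cap\mathcal N(J)\big)\le\frac2N\sum_{e\in H}h_e(x).$$

*Proof.* Let $L$ be a third independent uniform index. All norms below are $L^2$ norms over $L,I,J$. Put $B_{ij}=\mathcal N(i)\cap\mathcal N(j)$ and
$$K(l,i,j)=(x_l-\bar x_{B_{ij}})\mathbf 1\{l\in B_{ij}\},$$
with $K=0$ when $B_{ij}$ is empty. Then $K$ is symmetric in $i,j$ and has mean zero in $l$. Moreover,
$$S:=\|K\|^2=\mathbb E_*[x_LK(L,I,J)]=\tfrac1N\mathbb E_*Q_x(B_{IJ}).$$

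Define
$$F(l,i)=\mathbb E_*K(l,i,J),\qquad g(l)=\mathbb E_*F(l,I),\qquad F^\circ(l,i)=F(l,i)-g(l).$$
Since $F$ has mean zero in $l$, the function $g$ has mean zero, and $F^\circ$ has mean zero in each argument. The terms $g(L)$, $F^\circ(L,I)$, and $F^\circ(L,J)$ are mutually orthogonal components of the ANOVA decomposition of $K$. Therefore
$$S\ge\|g\|^2+2\|F^\circ\|^2.$$

Let $\Phi(l,i)=F(l,i)-F(i,l)$, which vanishes unless $\{l,i\}\in H$. By orthogonality,
$$\|\Phi\|^2=2\|g\|^2+\|F^\circ(L,I)-F^\circ(I,L)\|^2\le2\|g\|^2+4\|F^\circ\|^2\le2S.$$
Using again that $F$ has mean zero in $l$,
$$\mathbb E_*[(x_L-x_I)\Phi(L,I)]=2\,\mathbb E_*[(x_L-x_I)F(L,I)]=2S.$$
The Cauchy–Schwarz inequality now gives $4S^2\le2S\cdot4N^{-2}\sum_{e\in H}h_e(x)$, which is the claim. ∎

Equality holds for the complete graph. The inequality is false with one neighborhood in place of two: for the path on three vertices and $x=(-1,0,1)$, the two sides would be $1$ and $2/3$.

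**Theorem 3.3.** *Suppose $\mathbb EY_1^4<\infty$.*

(a) *For any low-fidelity model, $\mathcal V_n\ge\operatorname{Var}v(Y)+\mathbb E\Psi_n(Y)$.*

(b) *Let $n+2\le N$. There is a weighted estimator with $n+2$ high-fidelity samples, not depending on the law, whose variance is at most $\operatorname{Var}v(Y)+\mathbb E\Psi_n(Y)$ whenever $Y_1$ is an affine function of $X_1$.*

*For a perfect surrogate, therefore,*
$$\mathcal V_{n+2}\le\operatorname{Var}v(Y)+\mathbb E\Psi_n(Y)\le\mathcal V_n .$$

*Proof.* (a) By exchangeability, Jensen's inequality, and Proposition 3.1,
$$\operatorname{Var}T\ge\mathbb E\,\mathbb E_*\big(t(A;X,Y)-V\big)^2=\operatorname{Var}v(Y)+\mathbb E\operatorname{Var}_*t(A;X,Y),$$
and the last term is at least $\mathbb E\Psi_n(Y)$.

(b) Fix $x$ and $t\in\mathcal P_n(x)$. Draw $A,I,J$ independently, and let $A'$ be a uniformly random $(n+2)$-subset containing $A\cup\{I,J\}$. By symmetry, $A'$ is uniform among all $(n+2)$-subsets. Put $t'(A')=\mathbb E_*[t(A)\mid A']$. Then $t'$ has mean $v(x)$, and its variance is at most that of $t$.

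If $A'$ is a clique of a graph $H$, then $A\subset\mathcal N(I)\cap\mathcal N(J)$. Applying (4) conditionally on $I,J$ and then Lemma 3.2 gives
$$\mathbb E_*\big[t'(A')\mathbf 1\{A'\text{ is a clique of }H\}\big]\le\sum_{e\in H}d_e,\qquad d_e:=h_e(x)\Big/\binom N2 .\tag{5}$$

Give each set $A'$ the supply $t'(A')/\binom N{n+2}$ and each pair $e$ the demand $d_e$. Allow shipment from $A'$ to $e$ when $e\subset A'$. Both totals equal $v(x)$. By the supply–demand theorem [5], a nonnegative shipment $\varphi(A',e)$ matching all supplies and demands exists if every family of sources has total supply at most the demand of the pairs it reaches. This is (5), with $H$ the set of pairs reached.

Set $w(A',e)=\binom N{n+2}\varphi(A',e)/h_e(x)$ if $h_e(x)>0$, and $w(A',e)=\binom{n+2}2^{-1}$ otherwise. These weights satisfy (3) for sample size $n+2$, and
$$\sum_{e\subset A'}w(A',e)h_e(x)=t'(A').$$

Among all nonnegative weights satisfying (3), minimize $\operatorname{Var}_*\sum_{e\subset A'}w(A',e)h_e(x)$, and take the minimizer of least Euclidean norm. This choice is unique, hence equivariant, and semialgebraic in $x$, hence Borel. The construction above shows that the minimum is at most $\Psi_n(x)$. If $Y_i=\beta X_i+\gamma$, then $h(Y)=\beta^2h(X)$ and $\Psi_n(Y)=\beta^4\Psi_n(X)$. The variance decomposition used in (a) finishes the proof. ∎

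Part (a) is unchanged if $X_i$ is a vector of outputs from several low-fidelity models.

For nonconstant $x$, let $n^*(x)$ be the least $n\ge2$ such that
$$\frac{Q_x(B)}{Q_x([N])}\ge\binom{|B|}n\Big/\binom Nn\qquad\text{for all }B\subset[N].\tag{6}$$
The right side is nonincreasing in $n$, and (6) says that the constant $v(x)$ lies in $\mathcal P_n(x)$. Hence $\Psi_n(x)=0$ exactly when $n\ge n^*(x)$.

It follows that no valid estimator returns $v(x)$ for every labeling of the data $y=x$ when $n<n^*(x)$, while a weighted estimator does so when $n\ge n^*(x)+2$. Among sets of a given size, $Q_x$ is minimized by consecutive order statistics, so only $O(N^2)$ sets need checking in (6). Removing a single index from $[N]$ shows that
$$n^*(x)>M(x):=\max_i\frac{(x_i-\bar x)^2}{v(x)}.\tag{7}$$

The effect of extreme outputs also gives an explicit bound that does not involve $N$.

**Proposition 3.4.** *Let $0<V<\infty$. For any low-fidelity model, any $N$, and any $\tau>n$,*
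$$\mathcal V_n\ge\frac{(\tau-n)^2V^2}{n}\,\mathbb P\big((Y_1-\mathbb EY_1)^2>\tau V\big).$$

*Proof.* Normalize so that $\mathbb EY_1=0$ and $V=1$, and let $q=\mathbb P(Y_1^2>\tau)$. The event $E=\{\max_{i\le n}Y_i^2>\tau\}$ has probability at most $nq$. The alternative output $Y_1\mathbf 1\{Y_1^2\le\tau\}$ has variance at most $1-\tau q$ and produces the same data off $E$. Thus a valid $T$ satisfies $\mathbb E[T\mathbf 1_{E^c}]\le1-\tau q$, and so $\mathbb E[(T-1)\mathbf 1_E]\ge(\tau-n)q$. Apply the Cauchy–Schwarz inequality. ∎

### 3.2. A balanced ratio estimator

With one further sample, calibration can be achieved in a familiar form. Let $x$ have distinct entries. For a positive array $a$, consider
$$v(x)\,\frac{\sum_{i<j\le n}a_{ij}(y_i-y_j)^2}{\sum_{i<j\le n}a_{ij}(x_i-x_j)^2}.\tag{8}$$
The choice $a\equiv1$ is the ratio estimator of [10]. Every choice is nonnegative and calibrated. The unbiasedness condition (3) becomes the *balance equations*
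$$a_e\,\mathbb E_*\Big[\frac{v(x)}{U_A(a\,h(x))}\Bigm|e\subset A\Big]=1\qquad\text{for every pair }e.\tag{9}$$
They involve only the low-fidelity outputs.

**Theorem 3.5.** *Let $x$ have distinct entries and let $4\le n\le N$. Equations (9) have at most one positive solution up to scale. They have one if $n\ge n^*(x)+3$, and none if $n<n^*(x)$.*

*Proof.* Scale so that $v(x)=1$. Then $d_e=h_e(x)/\binom N2$ is a positive probability vector. Put $a_e=\exp(b_e)$ and
$$\mathcal L(b)=\mathbb E_*\log U_A(a\,h(x))-\sum_ed_eb_e .$$
Equations (9) say that $\nabla\mathcal L=0$. The function $\mathcal L$ is convex and is unchanged by adding a constant to $b$. Its Hessian vanishes only in directions that are constant on the pairs of each $A$, and such directions are constant. This proves uniqueness.

A solution at $x$ extends to a weighted estimator by using it on the permutations of $x$ and using equal weights elsewhere. Its profile at $y=x$ is constant, so Proposition 3.1 gives $n\ge n^*(x)$.

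Now let $n\ge n^*(x)+3$. Write $c_m(H)$ for the probability that a uniform $m$-subset is a clique of $H$, and put $d(H)=\sum_{e\in H}d_e$. Applying (5) to the constant element of $\mathcal P_{n-3}(x)$ gives $c_{n-1}(H)\le d(H)$.

We claim that $c_n(H)<d(H)$ if $H$ is neither empty nor complete. This is clear if $c_{n-1}(H)=0$. Otherwise, the equality $c_n(H)=c_{n-1}(H)$ would mean that every $(n-1)$-clique remains a clique when any vertex is added. Exchanging vertices one at a time would then show that $H$ is complete. This proves the claim.

Let $\eta>0$ be the least of these gaps, and let $H_s=\{e:b_e\le s\}$. For a constant $C$ independent of $b$,
$$\mathcal L(b)+C\ge\mathbb E_*\max_{e\subset A}b_e-\sum_ed_eb_e=\int_{\min b}^{\max b}\big(d(H_s)-c_n(H_s)\big)\,ds\ge\eta(\max b-\min b).$$
Hence $\mathcal L$ attains its minimum. ∎

Let $G$ be a permutation-invariant Borel set of vectors with distinct entries on which (9) is solvable. The *balanced ratio estimator* $\hat V_{\rm br}$ equals (8) when $X\in G$ and equals $v_{[n]}(Y)$ otherwise. By uniqueness its weights are equivariant and semialgebraic on $G$. It is therefore valid for every choice of $G$.

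### 3.3. Sensitivity index estimation

The total effect estimator of [17] is built from means of nonnegative summands. Let $\xi_1,\dots,\xi_N$ be the low-fidelity summands, not all zero. The transport argument then involves single indices, and Lemma 3.2 is not needed. Nonnegative, unbiased, calibrated weights exist exactly when
$$\frac{\sum_{i\in B}\xi_i}{\sum_{i\le N}\xi_i}\ge\binom{|B|}n\Big/\binom Nn\qquad\text{for all }B\subset[N].$$
This is Border's condition [2] for sampling without replacement.

Main effects behave differently. Owen [15] shows that they have no unbiased sum-of-squares estimator within his class of generalized Sobol' indices. The obstruction extends to all estimators.

**Proposition 3.6.** *Let the input be uniform on $[0,1]^d$, $d\ge2$, and fix any low-fidelity models. No nonnegative estimator using almost surely finitely many evaluations of $f^{(1)}$, even adaptively chosen ones, is unbiased for $V_1=\operatorname{Var}\mathbb E[f^{(1)}(z)\mid z(1)]$ for all bounded measurable $f^{(1)}$.*

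*Proof.* Suppose such an estimator exists, and let $f(z)=z(1)$. For $q\ge2$ and a cell $C$ of the partition of $[0,1]$ into $q$ equal intervals, put $f_C(z)=z(1)(1-q\mathbf 1\{z(2)\in C\})$. This model has $V_1=0$, so its estimate is almost surely zero. A run on $f$ whose second coordinates avoid $C$ coincides with the run on $f_C$ that uses the same random seed. Every finite run avoids one of these countably many cells. Thus the estimate for $f$ is almost surely zero, although $V_1=1/12$. ∎

### 3.4. Model management

We now show that the necessary condition (7) is asymptotically sufficient, and that the resulting estimator is stable when the surrogate is imperfect.

Fix $k\ge8$, an integer $s\ge2$, and $\kappa\ge1$. Call $x$ *regular* if its entries are distinct and, after standardizing so that $\bar x=0$ and $v(x)=1$,
$$\frac1N\sum_i|x_i|^{2k}\le\kappa,\qquad\binom Ns^{-1}\sum_{|S|=s}v_S(x)^{-k}\le\kappa .$$

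**Theorem 3.7.** *Fix $\varepsilon\in(0,1)$, and let $G$ be the set of regular $x$ with $M(x)\le(1-\varepsilon)n$. There are $n_0$ and a sequence $\eta_n\to0$, depending only on $\varepsilon,k,s,\kappa$, such that the following hold for $n_0\le n\le N$.*

(a) *The balance equations are solvable at every $x\in G$.*

(b) *Suppose $0<\operatorname{Var}X_1<\infty$, and take $\alpha=V/\operatorname{Var}X_1$ in (1). With $r=h(Y)-\alpha h(X)$ and $1/p=1/2-2/k$,*
$$\|(\hat V_{\rm br}-\hat V_{\rm mf})\mathbf 1\{X\in G\}\|_2\le\eta_n\,n^{-1/2}\|r_{12}\|_p .$$

*Proof.* Constants depend only on $\varepsilon,k,s,\kappa$, and $n$ is taken large. Standardize $x\in G$ and write $h=h(x)$. Define
$$u_i=\frac{2}{n(N-1)}\sum_{l\ne i}h_{il}=\frac1n\Big(1+\frac{Nx_i^2}{N-1}\Big)\le1-\frac\varepsilon2 .$$
With $\Theta=8/\varepsilon$, consider the compact convex set
$$\mathcal K=\big\{a:\ U(ah)=1,\ \ \tfrac12\le a_{ij}\le2+\Theta(u_i+u_j)\big\}.$$
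It contains $a\equiv1$, and its entries are uniformly bounded. For $a\in\mathcal K$ put
$$R=U_A(ah),\qquad\Lambda_e(a)=1\big/\,\mathbb E_*[R^{-1}\mid e\subset A].$$
We bound $\Lambda_e$ on both sides and then apply a fixed point theorem. In the next two steps we condition on $e=\{i,j\}\subset A$ and write $\mu$ for the conditional mean of $R$.

*Upper bound.* Another pair lies in $A$ with probability $\frac{n-2}{N-2}$ if it meets $e$, and with probability $\frac{(n-2)(n-3)}{(N-2)(N-3)}$ otherwise. Since $U(ah)=1$,
$$1-\frac4n\le\mu\le1+\omega_i+\omega_j+\frac{a_eh_e}{\binom n2},\qquad\omega_i=\frac2{n(N-1)}\sum_{l\ne i}a_{il}h_{il}.$$
The definition of $\mathcal K$ and the bounded fourth moment of $x$ give
$$\omega_i\le u_i(2+\Theta u_i+C/n)\le u_i(\Theta-2+C/n).$$
Also $a_eh_e/\binom n2\le C(u_i+u_j)/n$. By Jensen's inequality,
$$\Lambda_e\le\mu\le1+(\Theta-1)(u_i+u_j).\tag{10}$$

*Lower bound.* We have $R\ge v_{A\setminus e}(x)/4$, and $v_{A\setminus e}$ is the average of $v_S$ over the $s$-subsets of $A\setminus e$. Jensen's inequality and regularity give $\mathbb E_*R^{-k}\le C$.

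Next, for a uniform $m$-subset $S$ of a set of size $N'$, with $m\ge4$,
$$\operatorname{Var}_*U_S(\psi)=\frac{\gamma_2+2(m-2)\gamma_1+\binom{m-2}2\gamma_0}{\binom m2}\le\frac{C\gamma_2}m .\tag{11}$$
Here $\gamma_l$ is the covariance of $\psi$ at two random pairs sharing $l$ elements. The inequality holds because $|\gamma_1|\le\gamma_2$, and because the variance vanishes at $m=N'$, which forces $|\gamma_0|\le C\gamma_2/N'$.

All entries of $h$ are at most $2n$. Distributing the terms that meet $e$ evenly over the remaining pairs therefore gives $R=U_{A\setminus e}(\psi)$ with $0\le\psi\le C(1+h)$. By (11), $\operatorname{Var}_*R\le C/n$.

Now use the identity
$$\mathbb E_*R^{-1}=\mu^{-1}+\mu^{-2}\,\mathbb E_*[(R-\mu)^2/R].$$
The event $R\ge\mu/2$ contributes at most $C/n$ to the last expectation. Its complement has probability at most $C/n$, and by Hölder's inequality it contributes at most $Cn^{-7/8}$. Hence
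$$\Lambda_e\ge1-Cn^{-7/8}.\tag{12}$$

*Fixed point.* By (10), (12), and the fourth moment bound, $\lambda(a)=U(\Lambda(a)h)$ equals $1+O(n^{-7/8})$. The continuous map $a\mapsto\Lambda(a)/\lambda(a)$ thus sends $\mathcal K$ into itself. Brouwer's theorem gives an $a\in\mathcal K$ with $\Lambda(a)=\lambda a$. Without conditioning,
$$1=\mathbb E_*[U_A(ah)/R]=U(ah/\Lambda)=1/\lambda .$$
So $a=\Lambda(a)$, which is (9). This proves (a), together with the bound
$$|a_{ij}-1|\le Cn^{-7/8}(1+x_i^2+x_j^2).\tag{13}$$

For (b), let $R=U_{[n]}(a\,h(X))/v(X)$. On $G$,
$$\hat V_{\rm br}-\hat V_{\rm mf}=(R^{-1}-1)\,U_{[n]}(r)+R^{-1}U_{[n]}\big((a-1)r\big).$$
By exchangeability, we may replace $[n]$ by $A$ when bounding moments of $R$. For $x\in G$, the variable $R$ has mean one, variance at most $C/n$, and $\mathbb E_*R^{-k}\le C$. Therefore $\|(R^{-1}-1)\mathbf 1_G\|_{k/2}\to0$ uniformly. Since $\mathbb Er_{12}=0$, Hölder's inequality and (2) bound the first term as required.

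By (13), $\|(a_{12}-1)\mathbf 1_G\|_k\le Cn^{-7/8}$. Hölder's inequality with exponents $k,k,p$ bounds the second term by $Cn^{-7/8}\|r_{12}\|_p$. ∎

**Lemma 3.8.** *Suppose $X_1$ has a bounded density and finite moments of all orders. For an integer $k\ge8$, $s=12k+2$, and a sufficiently large $\kappa$, the vector $X$ is regular with probability at least $1-CN^{-3}$. The constants depend only on $k$ and on bounds for the density and moments.*

*Proof.* The density bound gives a positive lower bound on $\operatorname{Var}X_1$, and it gives $\mathbb P(v_{[s]}(X)\le t)\le Ct^{(s-1)/2}$. Hence $v_{[s]}(X)^{-k}$ has a finite sixth moment. Apply (2) with $p=6$ and Markov's inequality to four U-statistics: $\bar X$, $v(X)$, the mean of $|X_i|^{2k}$, and the average of $v_S(X)^{-k}$. ∎

**Corollary 3.9.** *Suppose $X_1$ is unbounded and has a bounded density and finite moments of all orders. Then $n^*(X)/M(X)\to1$ in probability as $N\to\infty$. The same holds with $n^*(X)$ replaced by the least $n\ge4$ at which (9) is solvable.*

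*Proof.* In probability, $M(X)\to\infty$ and $M(X)/N\to0$. Theorem 3.7(a) is deterministic, so we may take $n=\lceil M(X)/(1-\varepsilon)\rceil$. By Lemma 3.8, equations (9) are solvable at this $n$ with probability tending to one. Combine this with (7) and Theorem 3.5. ∎

This gives an allocation rule that can be checked before any expensive run. A low-fidelity output lying $c$ standard deviations from the mean makes more than $c^2$ high-fidelity samples necessary for calibration. Under the assumptions of Corollary 3.9, the number dictated by the most extreme output is also asymptotically sufficient.

## 4. Analytical examples

### 4.1. Normal outputs

For normal outputs, $M(X)/(2\log N)\to1$ in probability, so the threshold is about $2\log N$. The next theorem gives the least variance on both sides of it and for imperfect surrogates.

**Theorem 4.1.** *Let $(X_1,Y_1)$ be jointly normal with positive variances and correlation $\rho\in[-1,1]$. Put*
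$$W=\frac{2(1-\rho^4)}n+\frac{2\rho^4}N .$$
*For every $\delta\in(0,1/2)$ there is $n_0(\delta)$ such that, for all $N\ge n\ge n_0(\delta)$ and all $\rho$,*
$$(1-\delta)W+e^{-(1/2+\delta)n}\le\frac{\mathcal V_n}{V^2}\le(1+\delta)W+e^{-(1/2-\delta)n}.$$

*Proof.* Standardize both outputs and take $\rho\ge0$.

*Lower bound.* For $\rho<1$, consider the family $X_1\sim N(0,\theta_1)$ and $Y_1\mid X_1\sim N(\theta_2X_1,\theta_3)$. The information matrix of the observed data is
$$\operatorname{diag}\Big(\frac N{2\theta_1^2},\ \frac{n\theta_1}{\theta_3},\ \frac n{2\theta_3^2}\Big).$$
The Cramér–Rao bound for $V=\theta_1\theta_2^2+\theta_3$ at $\theta=(1,\rho,1-\rho^2)$ equals $W$. For $\rho=1$, Theorem 3.3(a) gives $\mathcal V_n\ge2/(N-1)\ge W$. Proposition 3.4 with $\tau=n+1$ gives $\mathcal V_n\ge e^{-(1/2+o(1))n}$. A convex combination of the two bounds proves the left inequality.

For the upper bound, we use the variance formula of [17, Theorem 3.3], which here reads
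$$\operatorname{Var}\hat V_{\rm mf}=\frac2{n-1}+(\alpha^2-2\alpha\rho^2)\Big(\frac2{n-1}-\frac2{N-1}\Big).\tag{14}$$

*Upper bound when $1-\rho^2\ge1/n$.* Let $\ell=\lfloor n/3\rfloor$. Let $S$ and $S'$ be independent uniform $\ell$-subsets of $[n]$ and $[N]$, respectively. Let $S''$ consist of the first $\ell$ elements of $[n]\setminus(S\cup S')$. Define
$$D=\rho^2\big(v_{S'}(X)-v_S(X)\big),\qquad b=\frac{Q_Y(S'')}{n-1},\qquad T=v_{[n]}(Y)+\mathbb E_*\big[D\,\mathbf 1\{|D|\le b\}\big].$$
Since $b\le v_{[n]}(Y)$, we have $T\ge0$. For fixed $S,S'$ and under any joint law, $D$ is symmetric about zero and independent of $b$. Thus $T$ is valid.

Without the indicator, $T$ would be (1) with $\alpha=\rho^2$, whose variance is $(1+o(1))W$ by (14). Chi-squared tail bounds give $\mathbb P(|D|>b)\le Ce^{-cn}$, uniformly in $S,S'$. Hence $\|T-\hat V_{\rm mf}\|_2\le Ce^{-c'n}$. This is negligible because $W\ge2/n^2$.

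*Upper bound when $1-\rho^2<1/n$.* Choose $\varepsilon$ small and the integer $k$ large so that $(1-3\varepsilon)/p>1/2-\delta$, with $p$ as in Theorem 3.7. Put $\zeta=\sqrt{(1-3\varepsilon)n}$. Let $\phi$ be the triangular wave of period $4\zeta$ that is the identity on $[-\zeta,\zeta]$. We apply the balanced ratio estimator to the folded outputs $\tilde X_i=\phi(X_i)$.

These outputs have mean zero and satisfy $|\tilde X_i|\le\min(|X_i|,\zeta)$. Their density and moments are bounded uniformly in $n$, and their variance tends to one. If their sample mean is at most one in absolute value and $v(\tilde X)\ge1-\varepsilon$, then for large $n$,
$$M(\tilde X)\le\frac{(\zeta+1)^2}{1-\varepsilon}\le(1-\varepsilon)n .$$
By (2) and Lemma 3.8, $\mathbb P(\tilde X\notin G)=O(N^{-3})$.

Let $\alpha=1/\operatorname{Var}\tilde X_1$, and split the residual into the centered arrays
$$r'=h(Y)-h(X),\qquad r''=h(X)-\alpha h(\tilde X).$$
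We have $\|r'_{12}\|_p\le C\sqrt{1-\rho^2}$. Folding changes $X_i$ only when $|X_i|>\zeta$, so normal tail bounds give
$$\|r''_{12}\|_p\le Cn^Ce^{-\zeta^2/(2p)}.$$

The estimator (1) formed with $\tilde X$ and $\alpha$ equals
$$\big[v(X)+U_{[n]}(r')\big]+U_{[n]}(r'')-U(r'').$$
The bracket is (1) formed with $X$ and coefficient one. By (14), its variance is
$$\frac{4(1-\rho^2)}{n-1}+\frac{4\rho^2-2}{N-1}=(1+o(1))W.$$

On $G$ we apply Theorem 3.7(b), noting that $(1-\rho^2)/n\le W$. Off $G$, the estimator is $v_{[n]}(Y)$, and its error there has $L^2$ norm $O(N^{-3/4})$. This is $o(\sqrt W)$ because $W\ge2/N$. Altogether,
$$\|\hat V_{\rm br}-1\|_2\le(1+o(1))\sqrt W+Cn^Ce^{-(1-3\varepsilon)n/(2p)}.$$
Squaring, with $(a+b)^2\le(1+1/n)a^2+(1+n)b^2$, proves the right inequality. ∎

For a perfect normal surrogate and any fixed $\epsilon\in(0,2)$, taking $n\ge(2+\epsilon)\log N$ recovers the precision $(2+o(1))V^2/N$ of $N$ high-fidelity runs. With $n\sim(2-\epsilon)\log N$, every valid estimator has variance at least $N^{\epsilon/2-o(1)}$ times as large.

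### 4.2. Bounded outputs

For equally spaced outputs $x_i=i$, a block of $b$ consecutive entries has $Q_x=b(b^2-1)/12$. Substituting in (6) gives $n^*(x)=3$ for all $N\ge3$. Five high-fidelity samples therefore permit calibration for every $N\ge5$.

For the Ishigami function with the constants used in [17], $V\approx10.845$, and the largest deviation from the mean is $3.5+0.1\pi^4\approx13.24$. The largest squared standardized output is thus about $16.2$. By Proposition 3.4, for $n\le16$ the variance of a valid estimator stays above a positive constant, however accurate the surrogate and however large $N$. The mean-optimal allocation in [17, Table 3] uses $14$ high-fidelity evaluations for the variance and so lies in this range.

## 5. Conclusions

Under nested independent sampling, nonnegativity limits how much an unbiased variance estimator can gain from a surrogate. For a perfect surrogate, we determined that limit to within two high-fidelity samples, for every distribution with a finite fourth moment. For regular low-fidelity outputs, the threshold for calibration is governed by the most extreme one, and above it a reweighted ratio estimator is exactly unbiased and stable. For jointly normal outputs, the limit adds a term $e^{-(1/2+o(1))n}$ to the variance.

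Three questions remain open. We do not know whether the gap of two samples in Theorem 3.3 can be reduced. For imperfect surrogates, we have matching bounds only in the normal case. Finally, although $n^*(x)$ is inexpensive to compute, the balance equations average over $\binom Nn$ subsets, and we give no efficient algorithm for solving them exactly.
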